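# A probabilistic cutting plane method for robustly unfeasible LMIs in fixed dimension, using each sample once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential randomized methods for uncertain linear matrix inequalities (LMIs) test each random instance of a constraint $f(x,\delta)\le 0$ at one point and then forget it. Their cuts are valid for points that satisfy all instances. When there is no such point, any cut may discard the solutions of interest. We ask how small a violation probability can still be reached in this way.

Suppose that $f\le G$ on an initial hypercube, that some point of the hypercube satisfies $f\le-\nu<0$ with probability at least $1-\eta$, and that a failed test returns the value and a subgradient of $f$. We show that every violation level $\varepsilon>\eta$ can then be reached with high confidence. For a fixed number of decision variables, the number of tests is polynomial in $\log(2+G/\nu)$ and $1/(\varepsilon-\eta)$. It does not depend on the size of the LMI or on the distribution of the uncertainty.

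*Keywords:* Randomized algorithms; Uncertain linear matrix inequalities; Chance constraints; Cutting plane methods

## 1. Introduction

Iterative randomized algorithms are a standard tool for LMIs whose coefficients depend on uncertain parameters. They include the gradient schemes of Calafiore and Polyak (2001) and Polyak and Tempo (2001), the ellipsoid schemes of Kanev, De Schutter, and Verhaegen (2003) and Oishi (2007), and the probabilistic analytic center cutting plane (P-ACCP) method of Calafiore and Dabbene (2007). All of them draw a sample of the uncertainty, check it at the current point, and never return to it. They are guaranteed to find a point of small violation probability when the robust problem has a solution set with nonempty interior.

The numerical example of Calafiore and Dabbene shows what this theory leaves out. There, P-ACCP finds a Lyapunov matrix for a family of interval matrices at violation level $10^{-4}$. A second run, with deep cuts, proves that the family has no common Lyapunov matrix in the prescribed range. The first run thus succeeded on a problem for which no success was promised. Such problems are a main reason for accepting a probabilistic solution, and they suggest the following question. *If the best violation probability is some $\eta>0$, which levels $\varepsilon$ can be reached, at a cost polylogarithmic in the accuracy, by a method that uses each sample once?*

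If samples can be stored and evaluated repeatedly, every $\varepsilon>\eta$ is within reach. One solves a sampled problem from which a fraction of the constraints may be discarded (Calafiore, 2010; Campi & Garatti, 2011; Luedtke & Ahmed, 2008). For a fixed number $n$ of variables, this reduces to polynomially many small convex programs (Matoušek, 1995). For variable $n$, the least number of violated constraints is NP-hard to approximate within any constant factor (Amaldi & Kann, 1998). We therefore regard $n$ as fixed.

These methods know which cuts come from the same constraint. With single-use samples this knowledge is lost: cuts collected at different points may come from different constraints, or from one small group that ought to be ignored. One can minimize a convex measure of average infeasibility (Calafiore & Polyak, 2001; Nemirovski & Shapiro, 2006), but its minimizer need not have a violation probability near $\eta$. Cutting plane methods have also been analyzed under small oracle errors (Gladin, Gasnikov, & Dvurechensky, 2023) and under special models of label noise (Chen, Koehler, Moitra, & Yau, 2020). Neither hypothesis holds here. The only general single-use method known to us tests a grid of order $(G/\nu)^n$ points, where $G$ bounds the constraint function and $\nu$ is the feasibility margin.

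We show that, for fixed $n$ and an oracle that returns deep cuts, every $\varepsilon>\eta$ can be reached with a number of checks polynomial in $\log(2+G/\nu)$ and $1/(\varepsilon-\eta)$. The method discards a point only when enough cuts from a single query exclude it, so its localization set is not convex. The main step is a rule for choosing query points at which nearly all violated constraints agree in excluding one sizeable part of this set.

Section 2 states the problem, and Section 3 describes the oracle. Section 4 gives the algorithm and the centering rule. Section 5 contains the convergence results, with the longest proof deferred to the Appendix. Section 6 shows by two examples why simpler arguments fail, and Section 7 concludes.

## 2. Problem statement

Let $F(x,\delta)=F_0(\delta)+\sum_{i=1}^n x_iF_i(\delta)$, where the symmetric matrices $F_i$ depend measurably on an uncertainty $\delta\in\mathscr D$ with distribution Prob. Set

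$$f(x,\delta)\doteq\lambda_{\max}(F(x,\delta)),\qquad V(x)\doteq\mathrm{Prob}\{f(x,\delta)>0\}.$$

If $\xi$ is a unit eigenvector for the largest eigenvalue, the vector $g_\delta(x)$ with entries $\xi^{\mathrm T}F_i(\delta)\xi$ is a subgradient of $f(\cdot,\delta)$ at $x$ (Calafiore & Dabbene, 2007, Lemma 2). We fix a measurable choice of it. Only the convexity of $f(\cdot,\delta)$ is used below, so the results also hold for general random convex functions.

A *check* at $x$ draws a new independent sample $\delta$ and reports whether $f(x,\delta)\le0$. If not, the check *fails*, and it returns $f(x,\delta)$ and $g_\delta(x)$. The sample is neither disclosed nor used again.

**Assumption 1.** A hypercube $\mathscr L_1\subset\mathbb R^n$ and a number $G>0$ are given, with $f(x,\delta)\le G$ for all $x\in\mathscr L_1$ and $\delta\in\mathscr D$.

Fix levels $0\le\eta<\varepsilon<1$ and a margin $\nu>0$. The goal is to find a point with $V(x)\le\varepsilon$ whenever

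$$\mathrm{Prob}\{f(x^*,\delta)>-\nu\}\le\eta\quad\text{for some }x^*\in\mathscr L_1. \tag{1}$$

The robust solution set may be empty. We scale the variables so that $\mathscr L_1=[-1,1]^n$, and write $U$ for the uniform probability measure on $\mathscr L_1$. Define

$$\gamma\doteq\varepsilon-\eta,\qquad b\doteq\lceil\log_2(2+2G/\nu)\rceil,\qquad \Lambda\doteq nb/\gamma\ \ge 2 .$$

Probabilities other than Prob are denoted by Pr.

**Remark 1.** The margin $\nu$ plays the role of the feasibility tolerance in P-ACCP. It can be moved from the hypothesis to the conclusion. If only $V(x^*)\le\eta$ is known, applying the results to $f-\nu$ gives a point with $\mathrm{Prob}\{f(x,\delta)>\nu\}\le\varepsilon$.

## 3. A voting scheme with probabilistic oracle

A failed check at $x$ provides the affine function

$$h_{x,\delta}(y)\doteq f(x,\delta)+\frac\nu2+g_\delta^{\mathrm T}(x)(y-x)\ \le\ f(y,\delta)+\frac\nu2 . \tag{2}$$

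We say that the check *votes against* $y$ if $h_{x,\delta}(y)>0$.

At a query point $x_k$, the oracle makes $N$ checks. It *accepts* $x_k$ if at most $(\varepsilon-\gamma/8)N$ of them fail. Otherwise it returns the set

$$\mathscr R_k\doteq\{y:\ \text{more than }(\eta+\gamma/8)N\text{ of these checks vote against }y\}.$$

Acceptance tests that tolerate some failures are standard; see for instance Calafiore (2017).

**Lemma 1.** *Let Assumption 1 hold and let $x_k\in\mathscr L_1$.*

1. *If $V(x_k)>\varepsilon$, the oracle accepts with probability at most $e^{-N\gamma^2/32}$.*
2. *If (1) holds, let $\mathscr X^*\doteq x^*+2^{-b}(\mathscr L_1-x^*)$. Then $U(\mathscr X^*)=2^{-nb}$, and $\mathscr R_k$ meets $\mathscr X^*$ with probability at most $e^{-N\gamma^2/32}$.*

**Proof.** The first claim is Hoeffding's inequality. For the second, suppose that $f(x^*,\delta)\le-\nu$. By convexity, $f(y,\delta)\le-\nu+2^{-b}(G+\nu)\le-\nu/2$ for all $y\in\mathscr X^*$. By (2), such a sample votes against no point of $\mathscr X^*$. The remaining samples have probability at most $\eta$, and Hoeffding's inequality bounds the probability of drawing more than $(\eta+\gamma/8)N$ of them. □

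It is therefore safe to delete $\mathscr R_k$. The difficulty is that this set may be empty, because the failed checks may vote in different directions.

## 4. Outer iterations and centering

Fix the constants

$$\alpha\doteq\frac1{32n},\qquad Q\doteq\frac{128}{\alpha^2},\qquad s\doteq\frac\alpha{32}.$$

The integers $J$, $N$ and $N_{\rm outer}$ are specified in Section 5.

Let $\mu$ be a probability measure on $\mathscr L_1$. Draw $p_1,\dots,p_Q$ from $\mu$ and $t_1,\dots,t_Q$ uniformly from $[0,J]$, all independently. The point

$$c=\sum_{i=1}^Q\lambda_ip_i,\qquad \lambda_i\doteq\frac{e^{-t_i}}{e^{-t_1}+\dots+e^{-t_Q}}, \tag{3}$$

is called a *random mean* of $\mu$, and its distribution is denoted by $\mathrm{Mean}(\mu)$. The probabilistic voting cutting plane (P-VCP) algorithm is the following.

1. Set $k=1$.
2. Centering: let $w$ be uniform on $\mathscr L_k$. Draw $y$ from $w$ and, independently, $c$ from $\mathrm{Mean}(\mathrm{Mean}(w))$. Set $x_k=(1-s)y+sc$.
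3. Call the oracle at $x_k$. If it accepts, return $x_k$.
4. Set $\mathscr L_{k+1}=\mathscr L_k\setminus\mathscr R_k$.
5. If $U(\mathscr L_{k+1})<2^{-nb}$ or $k=N_{\rm outer}$, declare (1) false and stop. Otherwise increase $k$ and go to 2.

Thus $x_k$ is a random convex combination of $Q^2+1$ uniform points of $\mathscr L_k$. It lies in $\mathscr L_1$, but not necessarily in $\mathscr L_k$. The rest of this section prepares the analysis of step 2.

### 4.1. A normalization

For measures, $\mu\le C\mu'$ means that the inequality holds on every Borel set. We call $\mu$ *$v$-spread* if $\mu\le U/v$. The change of coordinates below is the M-estimate of location and scatter studied by Kent and Tyler (1991), a relative of the scaling of Forster (2002). The algorithm never computes it.

**Lemma 2.** *Let $\mu$ be a $v$-spread probability measure. There is an invertible affine map $z(x)=Ax+d$ with the following properties. Put*

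$$\tau\doteq\sqrt{1+\|z\|^2},\qquad u\doteq(z,1)/\tau\in\mathbb R^{n+1},\qquad m\doteq\mathrm E_\mu u,$$

$$\mathscr C(t)\doteq\{x:\ \|\lambda(z(x),1)-m\|\le t\text{ for some }\lambda>0\},\qquad \mathscr E\doteq\{\Delta:\ \|A\Delta\|\le\alpha/8\}.$$

*Then:*

1. *$\mu\{\|z\|>1\}\le1/16$, and $\tau\le6n/v$ on $\mathscr L_1$. The last entry of $m$ is at least $31/32$.*
2. *$\mathscr C(\alpha/4)+\mathscr E\subseteq\mathscr C(\alpha/2)$.*
3. *If $e\in\mathscr C(\alpha/2)$ and $q$ is a unit vector orthogonal to $(z(e),1)$, then $\mu\{q^{\mathrm T}u>\alpha/8\}\ge\alpha/8$.*

**Proof.** A slab of half-width $t$ has $U$-measure at most $t\sqrt n$, and hence $\mu$-measure at most $t\sqrt n/v$. Consider

$$\Phi(A,d)\doteq\mathrm E_\mu\ln(1+\|Ax+d\|^2)-2\alpha\ln|\det A|.$$

Apply the slab bound to the largest row of $[A\ d]$. It shows that the first term is at least $2\ln\|[A\ d]\|$ minus a constant depending on $n$ and $v$. Since $n\alpha<1$, $\Phi$ tends to infinity with $\|[A\ d]\|$. It also does so as $\det A\to0$. Hence a minimizer exists. Stationarity in $A$ and $d$ gives $\mathrm E\,zz^{\mathrm T}/\tau^2=\alpha I$ and $\mathrm E\,z/\tau^2=0$. Since $\|u\|=1$,

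$$M\doteq\mathrm E\,uu^{\mathrm T}=\mathrm{diag}(\alpha I,\ 1-n\alpha)\succcurlyeq\alpha I .$$

(1) From $\mathrm E\|z\|^2/\tau^2=1/32$ we get $\mu\{\|z\|>1\}\le1/16$. The set $\{\|z\|\le1\}$ lies in a slab of half-width $1/\|A\|$, so $\|A\|\le2\sqrt n/v$. This set meets $\mathscr L_1$, and therefore $\tau\le2+2\sqrt n\|A\|\le6n/v$ on $\mathscr L_1$. The last entry of $m$ is $\mathrm E\,\tau^{-1}\ge\mathrm E\,\tau^{-2}=31/32$.

(2) Comparing last entries shows that any $\lambda$ in the definition of $\mathscr C(\alpha/4)$ is at most 2. The claim follows from the triangle inequality.

(3) Write $\lambda(z(e),1)=m+Mr$, where $\|r\|\le1/2$. With $X\doteq q^{\mathrm T}u$, orthogonality gives $\mathrm E[X(1+r^{\mathrm T}u)]=0$. The factor $1+r^{\mathrm T}u$ lies in $[1/2,3/2]$, so $\mathrm EX_-\le3\,\mathrm EX_+$. As $|X|\le1$,

$$\frac\alpha4\le\frac{\mathrm EX^2}4\le\frac{\mathrm E|X|}4\le\mathrm EX_+\le\frac\alpha8+\mu\{X>\alpha/8\}.\qquad\square$$

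We fix one such normalization for each measure to which the lemma is applied.

### 4.2. Properties of random means

Call the draw in (3) *balanced* for $\mu$ if $c\in\mathscr C(\alpha/4)$ and $\sum_i\lambda_i\tau(p_i)\le2$. Let

$$\omega\doteq\frac12\Big(\frac\alpha{8J}\Big)^Q .$$

**Lemma 3.** *Let $\mu$ be a $v$-spread probability measure.*

1. *$\mathrm{Mean}(\mu)$ is $vQ^{-n}$-spread. If $\mu\le C\mu'$ for a probability measure $\mu'$, then $\mathrm{Mean}(\mu)\le C^Q\,\mathrm{Mean}(\mu')$.*
2. *If $J\ge\ln(17n/v)$, the draw is balanced with probability at least $\omega$.*
3. *For a balanced draw and every affine function $h$,*

$$\mu\Big\{x:\ h(x)-h(c)\ge\frac\alpha{16}\sum_i\lambda_i|h(p_i)-h(c)|\Big\}\ge\frac\alpha8 .$$

**Proof.** (1) Condition on the weights, and on all the points except one of largest weight. Then $c$ is the image of that point under a homothety of ratio at least $1/Q$, which gives the first claim. The second follows by comparing product measures.

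(2) The average of the vectors $u(p_i)$ has mean square distance at most $1/Q$ from $m$. By Markov's inequality, it is within $\alpha/8$ of $m$ with probability at least $1/2$.

By Lemma 2(1), each interval $[\ln\tau(p_i),\ \ln\tau(p_i)+\alpha/8]$ is contained in $[0,J]$. Given the points, every $t_i$ falls in its interval with probability $(\alpha/(8J))^Q$. In that case $\theta_i\doteq e^{-t_i}\tau(p_i)\in[1-\alpha/8,1]$.

When both events occur, the vector

$$\frac1Q\sum_i\theta_iu(p_i)=\lambda\,(z(c),1),\qquad \lambda\doteq\frac1Q\sum_ie^{-t_i},$$

is within $\alpha/4$ of $m$. Hence $c\in\mathscr C(\alpha/4)$ and $\lambda\ge1/2$. Finally, $\sum_i\lambda_i\tau(p_i)=\sum_i\theta_i/(Q\lambda)\le2$.

(3) The claim is trivial for constant $h$. Otherwise rescale $h$ so that $h(x)-h(c)=q^{\mathrm T}(z(x),1)$ with $\|q\|=1$. The sum in the statement is then at most $\sum_i\lambda_i\tau(p_i)\le2$. If $q^{\mathrm T}u(x)>\alpha/8$, then $h(x)-h(c)=\tau(x)\,q^{\mathrm T}u(x)>\alpha/8$. Apply Lemma 2(3) with $e=c$. □

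## 5. Properties and convergence

### 5.1. Progress of one oracle call

Let $B\doteq(33/\alpha)^{n+1}$. As functions of $J$, define

$$K\doteq\Big\lceil Q\ln\frac{2^{Q+4}\,b}{\gamma\omega}\Big\rceil,\qquad \rho\doteq\frac1{8B^K}\Big(\frac{s\alpha}{192}\Big)^n,\qquad p\doteq2^{-Q-1}\omega^{Q+1}\rho^{Q^2}. \tag{4}$$

Choose $J$ as the least positive integer such that

$$J\ge\ln\frac{17n\,Q^n\,2^{nb}}{\omega\rho}. \tag{5}$$

To see that it exists, note that $Q$ and $\ln B$ are $O(n^2)$. Thus $\ln(1/\omega)=O(n^2\ln(\Lambda J))$, $K=O(n^4\ln(\Lambda J))$ and $\ln(1/\rho)=O(n^6\ln(\Lambda J))$, with absolute constants. The right-hand side of (5) is therefore $O(n^6\ln(\Lambda J)+nb)$. It follows that $J\le\Lambda^{O(1)}$, and that

$$\ln\frac1{p\rho}=O(n^{10}\ln\Lambda). \tag{6}$$

For a point $x$ and a set $P$, let

$$\mathrm{Miss}(x,P)\doteq\mathrm{Prob}\Big\{f(x,\delta)>0\ \text{ and }\ \inf_{y\in P}h_{x,\delta}(y)\le0\Big\}.$$

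This bounds the probability that a check at $x$ fails without voting against all of $P$. The following theorem is proved in the Appendix.

**Theorem 1** (*Agreement of the cuts*). *Let Assumption 1 hold, and let $\mathscr L\subseteq\mathscr L_1$ be a Borel set with $U(\mathscr L)\ge2^{-nb}$. Generate $x$ from $\mathscr L$ as in step 2. With probability at least $p$, there is a Borel set $P\subseteq\mathscr L$, from a finite family that does not depend on $f$, such that*

$$U(P)\ge\rho\,U(\mathscr L)\qquad\text{and}\qquad\mathrm{Miss}(x,P)\le\gamma/4 .$$

**Remark 2.** The idea is the following. Write $\varphi=f(\cdot,\delta)+\nu/2$ and $x=(1-s)y+sc$. If the check fails and $\varphi(c)\le2\varphi(x)$, then (2) gives

$$(1-s)\,h_{x,\delta}(y)\ge\varphi(x)-s\varphi(c)>0,$$

whatever the direction of the subgradient. Up to a factor of two, $\varphi(x)$ can take only $b$ values at a failed check. The proof uses this to surround $c$ with points where $\varphi\le2\varphi(x)$.

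### 5.2. Probabilistic behavior of the P-VCP algorithm

Given $\beta\in(0,1)$, set

$$H\doteq\Big\lceil\frac{nb}\rho\Big\rceil,\qquad N_{\rm outer}\doteq\Big\lceil\frac{3H+12\ln(3/\beta)}p\Big\rceil,\qquad N\doteq\Big\lceil\frac{32}{\gamma^2}\ln\frac{3N_{\rm outer}}\beta\Big\rceil .$$

**Theorem 2** (*Behavior of the P-VCP method*). *Let Assumption 1 hold, and let $0\le\eta<\varepsilon<1$ and $\nu>0$. The algorithm makes at most*

$$\Big(\frac{n\,\lceil\log_2(2+2G/\nu)\rceil}{\varepsilon-\eta}\Big)^{Cn^{10}}\ln^2\frac3\beta$$

*checks, where $C$ is an absolute constant. The probability that it returns a point with $V(x)>\varepsilon$ is at most $\beta/3$. If (1) holds, it returns a point with $V(x)\le\varepsilon$ with probability at least $1-\beta$.*

**Proof.** There are at most $N_{\rm outer}N$ checks, so the count follows from (6). The second claim follows from Lemma 1(1) and a union bound.

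Call an outer iteration *productive* if the oracle accepts, or if $U(\mathscr L_{k+1})\le(1-\rho)U(\mathscr L_k)$. Iterations after the algorithm has stopped are also counted as productive.

Condition on the past, and suppose that $x_k$ admits a set $P$ as in Theorem 1. By Markov's inequality, with probability at least $2/3$, at most $3\gamma N/4$ checks fail without voting against all of $P$. If this happens and the oracle does not accept, every point of $P$ receives more than

$$(\varepsilon-\gamma/8)N-3\gamma N/4=(\eta+\gamma/8)N$$

votes, so that $P\subseteq\mathscr R_k$. Each iteration is therefore productive with conditional probability at least $2p/3$.

The number of productive iterations among the first $N_{\rm outer}$ thus dominates a binomial variable with mean at least $2H+8\ln(3/\beta)$. By Chernoff's bound, it is at least $H$ except with probability $\beta/3$.

Now assume (1). By Lemma 1(2), except with probability $\beta/3$, every localization set contains $\mathscr X^*$. In that case the volume test in step 5 never stops the algorithm. If no point were returned, $H$ productive iterations would leave a set of measure at most $(1-\rho)^H<2^{-nb}=U(\mathscr X^*)$, a contradiction. The three exceptional events have total probability at most $\beta$. □

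**Remark 3.** Up to a null set, $\mathscr L_k$ is a union of cells in an arrangement of at most $2n+kN$ hyperplanes. For fixed $n$, the cells can be listed (Edelsbrunner, O'Rourke, & Seidel, 1986) and triangulated with polynomially many operations. This provides the volumes and the uniform points that the algorithm needs. Hence, for fixed $n$, the work outside the checks is also polynomial, in a model with exact real arithmetic, elementary functions and uniform random numbers. The constants are far too large for numerical use.

Theorem 2 extends to the global minimization of quantiles, which are in general not convex. For a random function $\psi(x,\delta)$, let $q_\varepsilon(x)\doteq\min\{t:\mathrm{Prob}\{\psi(x,\delta)>t\}\le\varepsilon\}$.

**Corollary 1.** *Let $\psi(\cdot,\delta)$ be convex, with values in $[0,1]$ on $\mathscr L_1$. Let $0\le\eta<\varepsilon<1$ and $\nu,\beta\in(0,1)$. With probability at least $1-\beta$, one can find $x\in\mathscr L_1$ such that*

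$$q_\varepsilon(x)\le\inf_{y\in\mathscr L_1}q_\eta(y)+2\nu,$$

*by evaluating $\psi$ and a subgradient once for each sample. For fixed $n$, the number of samples is polynomial in $\ln(2/\nu)$, $1/(\varepsilon-\eta)$ and $\ln(3/\beta)$.*

**Proof.** Let $q^*$ be the infimum. Bisect on $t\in[0,1]$ for $\lceil\log_2(1/\nu)\rceil$ steps. At each step run P-VCP on $\psi-t$ with $G=1$, dividing $\beta$ equally among the runs. Condition (1) holds whenever $t>q^*+\nu$. So, with probability at least $1-\beta$, every run either returns a point with $q_\varepsilon(x)\le t$, or stops without a point and has $t\le q^*+\nu$. The final interval has length at most $\nu$. Return the point found for its upper end, or any point if that end is 1. □

## 6. Examples

### 6.1. Trusting every cut

Let $n=1$, $0<\eta<\varepsilon<1$ and $0<\nu<1$. Let $f=x+1$ with probability $\eta$, and $f=1-\nu-x$ otherwise. Then Assumption 1 holds with $G=2$, condition (1) holds with $x^*=1$, and $V=1$ on $(-1,1-\nu)$.

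Run P-ACCP with neutral cuts. At a center $x_k<1-\nu$, the cut $x\le x_k$ is imposed with probability $\eta$, and success then becomes impossible. Until this happens, the centers satisfy

$$\frac1{1-x_{k+1}}=\sum_{i=0}^k\frac1{x_{k+1}-x_i}\le\frac{k+1}{x_{k+1}-x_k},$$

where $x_0=-1$ and $x_1=0$. Hence $1-x_k\ge2/(k+1)!$. The success probability is therefore at most $(1-\eta)^k$ whenever $\nu<2/(k+1)!$. It tends to zero with $\nu$, however small the ratio $\eta/\varepsilon$ is.

### 6.2. Using only the rate of wrong cuts

Suppose that (1) holds and $V(x)>\varepsilon$. Given that a check at $x$ fails, its linearization of $f$ exceeds $-\nu$ at $x^*$ with probability at most $\eta/\varepsilon$. One might hope to derive Theorem 2 from this property alone, as in noisy bisection. The next result shows that, for even $n$, this is impossible once $\eta/\varepsilon\ge2/(n+2)$. It matters that one population of convex functions answers all the queries.

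**Proposition 1.** *Let $n=2d$, $\nu\in(0,1)$ and $\zeta(t)=(\cos t,\sin t,\dots,\cos dt,\sin dt)$. There are oracles $O_t$, $t\in[0,2\pi)$, with the following properties.*

1. *$O_t$ accepts $x$ exactly when $\|x-\zeta(t)\|\le\nu$.*
2. *At any other $x$, it returns an affine function $\ell$ with unit gradient and $\ell(x)>0$. Conditionally on the past, $\ell(\zeta(t))>-\nu$ with probability at most $2/(n+2)$.*
3. *An algorithm that, for every $t$, obtains an acceptance within $T$ queries with probability at least $1/2$ must have $T\ge c_n\nu^{-1/n}$. Here $c_n>0$ depends only on $n$.*

**Proof.** We use two known facts. Every point of the convex hull of the curve $\zeta$ is a convex combination of $d+1$ points of the curve (Carathéodory; see Karlin & Studden, 1966). Also, a trigonometric polynomial $Y$ of degree at most $d$ satisfies $\max|Y|\le(C_0/|E|)^{2d}\sup_E|Y|$ for every $E\subseteq[0,2\pi)$ of positive measure $|E|$, where $C_0$ is absolute (Nazarov, 1994).

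For $x$ in the hull, take such a representation with distinct nodes $t_0,\dots,t_d$ in cyclic order, allowing zero weights. For each $i$, the trigonometric polynomial

$$\pm\sin\frac{t-t_i}2\,\sin\frac{t-t_{i+1}}2\prod_{j\ne i,i+1}\sin^2\frac{t-t_j}2$$

has degree $d$ and vanishes at all the nodes. With the right sign, it is positive only on the arc from $t_i$ to $t_{i+1}$. It is a positive multiple of $Y_i(t)=q_i^{\mathrm T}(\zeta(t)-x)$ for some unit vector $q_i$. For $x$ outside the hull, let all the $q_i$ equal one unit vector for which $Y_i<0$ everywhere. In both cases, at most one $Y_i$ is positive at each $t$.

Call $x$ *special* for $t$ if $|Y_i(t)|\le2\nu$ for some $i$. This includes every point that must be accepted. At a special point, $O_t$ either accepts or returns the linearization of $\|\cdot-\zeta(t)\|-\nu$. At any other point, it returns $\ell(y)=\nu+q_i^{\mathrm T}(y-x)$ with $i$ uniform. This proves the first two properties.

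Since $\max|Y_i|\ge1/\sqrt2$, a given $x$ is special for a fraction at most $C_n\nu^{1/n}$ of the values of $t$, where $C_n$ depends only on $n$. Draw $t$ uniformly. Until the first special query, the run coincides with one whose answers do not depend on $t$. The probability of an acceptance within $T$ queries is therefore at most $TC_n\nu^{1/n}$. □

## 7. Conclusions

In fixed dimension, a cutting plane method that uses each sample once can reach any violation level above the best one attainable with margin $\nu$. For a bounded constraint function, its cost is polylogarithmic in $1/\nu$. It needs neither robust feasibility nor repeated evaluation of stored scenarios.

Two questions remain open. The method uses the value of $f$ as well as its subgradient, and we do not know whether neutral cuts alone suffice. We also do not know whether the degree of the polynomial in $\log(G/\nu)$ must grow with $n$.

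## Appendix A. Proof of Theorem 1

Let $w$ be uniform on $\mathscr L$. We build a tree of subsets of $\mathscr L$ and an auxiliary way of generating the query point. We prove the claim for that point, and then compare it with step 2.

The use of partitions to force points into a convex hull is familiar from Yao and Yao (1985) and from weak $\varepsilon$-nets (Alon, Bárány, Füredi, & Kleitman, 1992). The count in A.3 is a discrete form of the fact that porous sets have small measure (see Mattila, 1995).

### A.1. A tree of subsets

Partition the unit sphere of $\mathbb R^{n+1}$ into at most $B$ Borel cells of diameter at most $\alpha/8$. The Voronoi cells of a maximal $\alpha/16$-separated set will do.

The root of the tree, at depth 1, is $\mathscr L$. For a node $W$ of depth at most $K$, apply Lemma 2 to $w_W\doteq w(\cdot\mid W)$, and give the resulting objects the subscript $W$. The children of $W$ are the preimages in $W$ of the cells under $u_W$ that have positive measure. After deleting a null set, every $y\in\mathscr L$ lies on a unique path $W_1(y)\supseteq\dots\supseteq W_{K+1}(y)$.

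For every $e\in\mathscr C_W(\alpha/2)$ and every affine function $h$,

$$\text{the children of $W$ contained in }\{h\ge h(e)\}\text{ have total $w_W$-measure at least }\alpha/8. \tag{A.1}$$

This is trivial for constant $h$. Otherwise $h-h(e)$ is a positive multiple of $q^{\mathrm T}(z_W,1)$ for a unit vector $q$. If a child contains a point with $q^{\mathrm T}u_W>\alpha/8$, then $q^{\mathrm T}u_W>0$ on the whole child. So (A.1) follows from Lemma 2(3).

Next we split each leaf into *pieces*. Let $D$ be the difference body of the closed convex hull of the leaf, and let $\theta=s\alpha/64$. The leaf lies in a translate of $D$. By the usual packing bound, it is covered by at most $(3/\theta)^n$ translates of $\theta D$, and we partition it accordingly. By (4), there are at most $1/(8\rho)$ pieces in all. Write $P(y)$ for the piece containing $y$.

Call a depth $j\le K$ *central* for $y$ if $\|z_{W_j(y)}(y)\|\le1$. In that case, with $W=W_j(y)$, the last entry of $u_W$ exceeds $1/2$ on the child containing $y$. Hence $\|z_W\|\le2$ on the leaf of $y$, and $\|A_W\Delta\|\le4$ for all $\Delta\in D$. Two points of a piece differ by an element of $2\theta D$, and $8\theta=s\alpha/8$. Therefore

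$$P(y)\subseteq y+s\,\mathscr E_{W_j(y)}\qquad\text{for every central }j. \tag{A.2}$$

Call $y$ *regular* if $w(P(y))\ge\rho$ and at least $K/2$ depths are central for $y$. The first condition fails on a set of $w$-measure at most $1/8$. By Lemma 2(1), the expected number of noncentral depths is at most $K/16$, so the second also fails on a set of measure at most $1/8$. The regular points thus have measure at least $3/4$.

### A.2. An auxiliary experiment

For a node $W$ of depth at most $K$ with $w(W)\ge\rho$, let $\sigma_W$ be the distribution of a random mean of $w_W$, conditioned on the draw being balanced. It is concentrated on $\mathscr C_W(\alpha/4)$. Since $w_W\le w/\rho$, Lemma 3 and (5) give

$$\sigma_W\le\frac{\mathrm{Mean}(w)}{\omega\rho^{Q}},\qquad \sigma_W\text{ is }(\omega\rho\,2^{-nb}Q^{-n})\text{-spread}. \tag{A.3}$$

For the other nodes, put $\sigma_W=w_W$. In all cases $\sigma_W$ is concentrated on the convex hull of $W$.

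For regular $y$, let $\mu_y$ be the average of the measures $\sigma_{W_j(y)}$ over the central depths $j$. All nodes on the path of $y$ have measure at least $\rho$, so $\mu_y$ also satisfies (A.3). Only finitely many measures $\mu_y$ occur.

Now draw the following, all independently:

- a point $y$ from $w$;
- depths $j_1,\dots,j_Q$, uniform in $\{1,\dots,K\}$;
- numbers $t_1,\dots,t_Q$, uniform in $[0,J]$, which define weights $\lambda_i$ as in (3);
- for every node $W$ of depth at most $K$, points $c_W^1,\dots,c_W^Q$ from $\sigma_W$.

For every $y'\in\mathscr L$, define

$$c_i(y')\doteq c^{\,i}_{W_{j_i}(y')},\qquad c(y')\doteq\sum_i\lambda_ic_i(y'),\qquad x(y')\doteq(1-s)y'+s\,c(y').$$

The map $x(\cdot)$ is independent of $y$.

Given a regular $y$, and given that all the $j_i$ are central for it, the points $c_i(y)$ are independent with distribution $\mu_y$. Thus $c(y)$ is a random mean of $\mu_y$. Let $\mathscr A$ be the event that $y$ is regular, all the $j_i$ are central, and this draw is balanced for $\mu_y$. By (5), (A.3) and Lemma 3(2),

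$$\Pr(\mathscr A)\ge\tfrac34\,2^{-Q}\omega. \tag{A.4}$$

By (A.3) and Lemma 3(1), every Borel set $S$ of pairs satisfies

$$\Pr\{\mathscr A,\ (y,c(y))\in S\}\le(\omega\rho^Q)^{-Q}\,\big(w\times\mathrm{Mean}(\mathrm{Mean}(w))\big)(S). \tag{A.5}$$

### A.3. A bound for one constraint

Fix $\delta$ and put $\varphi\doteq f(\cdot,\delta)+\nu/2$. We show that

$$\Pr\Big\{\mathscr A,\ \ f(x(y),\delta)>0,\ \ \inf_{P(y)}h_{x(y),\delta}\le0\Big\}\le b\,e^{-K/Q}. \tag{A.6}$$

*Porous nodes.* Condition on everything except $y$. For $l=1,\dots,b$, let

$$T_l\doteq\{y'\in\mathscr L:\ \varphi(x(y'))\le2^l\nu/2\}.$$

Call a node $W$ *$l$-porous* if its children disjoint from $T_l$ have total $w_W$-measure at least $\alpha/8$. Let $r_j$ be the number of $l$-porous nodes among $W_1(y),\dots,W_{j-1}(y)$. The sequence

$$(1-\alpha/8)^{-r_j}\ \mathbf 1\{W_j(y)\cap T_l\ne\emptyset\},\qquad j=1,\dots,K+1,$$

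is a supermartingale whose first term is at most 1. By Markov's inequality,

$$w\{y\in T_l:\ r_{K+1}\ge\alpha K/16\}\le e^{-\alpha^2K/128}=e^{-K/Q}.$$

Summing over $l$, we find that, outside an event of probability at most $be^{-K/Q}$,

$$\text{for each $l$ with $y\in T_l$, the path of $y$ has fewer than $\alpha K/16$ nodes that are $l$-porous.} \tag{A.7}$$

It remains to prove that $\mathscr A$, (A.7) and $f(x(y),\delta)>0$ together imply $\inf_{P(y)}h_{x(y),\delta}>0$. Abbreviate $x=x(y)$, $c=c(y)$, $c_i=c_i(y)$ and $h=h_{x,\delta}$.

*Choice of a node.* Since $\nu/2<\varphi(x)\le2^b\nu/2$, there is an $l$ with $2^{l-1}\nu/2<\varphi(x)\le2^l\nu/2$. Then $y\in T_l$. By (2), and because $h(x)=\varphi(x)$,

$$h(x(y'))\le\varphi(x(y'))\le2h(x)\qquad\text{for all }y'\in T_l. \tag{A.8}$$

Let $\Omega\doteq\sum_i\lambda_i|h(c_i)-h(c)|$. By Lemma 3(3), the set $\{h\ge h(c)+\alpha\Omega/16\}$ has $\mu_y$-measure at least $\alpha/8$. It therefore has positive $\sigma_{W_j(y)}$-measure for at least a fraction $\alpha/8$ of the central depths $j$. These are at least $\alpha K/16$ depths. By (A.7), one of them gives a node $W=W_j(y)$ that is not $l$-porous.

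Choose $c'\in\mathscr C_W(\alpha/4)$ with $h(c')\ge h(c)+\alpha\Omega/16$. Let $\kappa\ge0$ be the maximum of $\nabla h^{\mathrm T}\Delta$ over $\Delta\in\mathscr E_W$. Adding a maximizer to $c'$ and using Lemma 2(2), we obtain a point $e\in\mathscr C_W(\alpha/2)$ with

$$h(e)\ge h(c)+\alpha\Omega/16+\kappa. \tag{A.9}$$

*Comparison with a neighboring path.* The node $W$ is not $l$-porous. By (A.1), some child of $W$ contained in $\{h\ge h(e)\}$ therefore contains a point $y'\in T_l$. Consider the points $c_i(y')$.

- If $j_i\le j$, the paths of $y$ and $y'$ agree at depth $j_i$, so $c_i(y')=c_i$.
- If $j_i>j$, then $c_i(y')$ lies in the convex hull of that child, so $h(c_i(y'))\ge h(e)\ge h(c)$.

In both cases $h(c_i(y'))\ge h(c)-|h(c_i)-h(c)|$. Hence $h(c(y'))\ge h(c)-\Omega$. Using (A.8), (A.9) and $(1-s)\alpha/16\ge s$, we obtain

$$2h(x)\ge h(x(y'))\ge(1-s)h(e)+s\,(h(c)-\Omega)\ge h(c)+(1-s)\kappa .$$

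Since $x=(1-s)y+sc$, it follows that

$$(1-s)h(y)=h(x)-s\,h(c)\ge(1-2s)h(x)+s(1-s)\kappa .$$

As $h(x)>0$, this gives $h(y)>s\kappa$. The depth $j$ is central and $\mathscr E_W$ is symmetric, so (A.2) yields $\inf_{P(y)}h\ge h(y)-s\kappa>0$. This proves (A.6).

### A.4. Return to the algorithm

By (4), the right-hand side of (A.6) is at most $\gamma\omega2^{-Q-4}$. The auxiliary experiment does not depend on $\delta$. Integrating (A.6) over $\delta$ and applying Markov's inequality gives

$$\Pr\{\mathscr A,\ \mathrm{Miss}(x(y),P(y))>\gamma/4\}\le\tfrac14\,2^{-Q}\omega .$$

Let $S$ be the set of pairs $(y,c)$ such that $y$ is regular and $\mathrm{Miss}((1-s)y+sc,\,P(y))\le\gamma/4$. By (A.4), the left-hand side of (A.5) is at least $2^{-Q-1}\omega$. The pair drawn in step 2 therefore belongs to $S$ with probability at least

$$2^{-Q-1}\omega\,(\omega\rho^Q)^Q=p .$$

For such a pair, $P=P(y)$ has both properties required by the theorem. □
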